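\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}

\title{Entropies of Subset Sums of Independent Codewords: Linear Codes Suffice for Four Codebooks but Not for Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirani, Heidari and Pradhan proposed Quasi Linear Codes (QLC) as a way to control the rates of sums of codebooks. We ask how much control arbitrary codes can offer. Given $l$ codebooks over a prime field, we draw one codeword uniformly and independently from each, and record the entropy rates of all subset sums, with unit coefficients. For $l=4$ we characterize the resulting region and show that linear codes achieve all of it. The converse rests on a new inequality: the entropies of the subset sums of four independent random variables in an abelian group satisfy Ingleton's inequality. For $l\geq 5$ we give explicit codebooks outside the linear region, and we show that the full region is not a polytope. Over the binary field, the single-letter rate expressions for QLC's stay in the linear region for every $l$, so they miss these points. Finally, we derive an outer bound, valid for all codes, on multiple descriptions of the subset sums of four codewords chosen with no excess rate.
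\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tructured} codes are useful in networks because a sum of codewords can cost less to describe than its summands. K\"orner and Marton used this in distributed source coding \cite{KM}. The same effect appears in computation over multiple-access channels \cite{NG} and in the Multiple-Descriptions (MD) problem \cite{MD}. A small sum is not always desirable, since a sum which must cover a source needs a large rate. A code designer therefore wants some sums to be small and others to be large.

Shirani, Heidari and Pradhan \cite{QLC} introduced QLC's for this purpose; see also \cite{IC}. They observe that the rate of a repeated sum of one QLC can be placed anywhere between its values for linear and for unstructured codes. They define ensembles of Nested Quasi Linear Codes (NQLC), and report a gain in a three-descriptions example from a pair of ternary NQLC's. They also suggest enlarging their achievable region by having the decoders reconstruct many sums of arbitrary lengths.

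Two questions arise once several sums are present: (i) which rates can the subset sums of $l$ codebooks have simultaneously, and (ii) for which $l$ do non-linear codes achieve rates that linear codes do not? We answer the first for $l=4$, and the second for every $l$. Throughout, the rate of a sum is its normalized entropy, and all coefficients are equal to one.

The basic known constraint is that the entropy of a sum of independent variables is a submodular function of the set of summands \cite{KV,Mad}. Further inequalities, such as the entropic Ruzsa triangle inequality, are developed in \cite{Ruzsa,Tao,MMT}, and recently for maximal couplings in \cite{LN,NNZ}. Dimensions of sums of subspaces satisfy an additional inequality due to Ingleton \cite{Ing}. It is false for \emph{joint} entropies \cite{HRSV,MC}, and conditions under which it holds for them are still being studied \cite{MR,Csi}. To our knowledge it has not been proved before for entropies of sums. It does not follow from submodularity and the triangle inequality (Remark \ref{rem:new}).

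First, we prove Ingleton's inequality for sums of independent variables in any abelian group, with an explicit error term for dependent variables (Theorem \ref{thm:ing}). This determines the region for four codebooks and shows that no code improves on linear codes there (Theorem \ref{thm:four}). Next, we show that the single-letter rates of binary NQLC's are achievable by linear codes for every $l$ (Theorem \ref{thm:bin}). Non-linear codes do give new points for $l\geq5$, over every prime field. Determining the region for $l$ codebooks would determine the closure of the entropy region of $l-1$ arbitrary random variables (Theorem \ref{thm:five}). Finally, we obtain a converse for the MD problem with no excess rate (Theorem \ref{thm:md}). The optimality of linear codes does not extend to weighted sums or to joint entropies of several sums (Remark \ref{rem:scope}), so it does not rule out gains from those quantities.

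Section \ref{sec:not} fixes the notation and Section \ref{sec:def} defines the regions. Section \ref{sec:lim} proves the new inequality and the two results on the sufficiency of linear codes. Section \ref{sec:five} treats five or more codebooks, Section \ref{sec:md} treats the MD problem, and Section \ref{sec:conc} concludes.

\section{Notation}
\label{sec:not}
The number $q$ is prime, $\F_q$ is the field with $q$ elements, and $[1,l]=\{1,\dots,l\}$. Logarithms are to base two, and $h_b$ is the binary entropy function. Words of length $n$ are in bold type. For a random vector $U$, we write $U_S=(U_i)_{i\in S}$. A set function is written $f=(f_S)_S$, with abbreviations such as $f_{12}=f_{\{1,2\}}$. It is \emph{monotone} if $f_S\leq f_T$ for $S\subseteq T$, and \emph{submodular} if $f_{S\cup T}+f_{S\cap T}\leq f_S+f_T$ for all $S,T$. The Ingleton expression of a set function on $[1,4]$ is
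\begin{equation*}
J(f)\triangleq f_{12}+f_{13}+f_{14}+f_{23}+f_{24}-f_1-f_2-f_{34}-f_{123}-f_{124}.
\end{equation*}
Permuting the indices in $J(f)\geq0$ gives the six \emph{Ingleton inequalities}.

\section{Codebook Ensembles and Their Profiles}
\label{sec:def}
We begin with arbitrary codes, and then recall the rates associated with NQLC's.

\begin{Definition}
An ensemble is a tuple of nonempty codes $\C_1,\dots,\C_l\subseteq\F_q^n$. Let $\mathbf{c}_1,\dots,\mathbf{c}_l$ be independent, with $\mathbf{c}_i$ uniform on $\C_i$. The \emph{profile} of the ensemble is
\begin{equation*}
R_S\triangleq\frac1n H\Big(\sum_{i\in S}\mathbf{c}_i\Big),\qquad S\subseteq[1,l].
\end{equation*}
The region $\R_l$ is the closure of the set of profiles of all ensembles of all lengths. The region $\R_l^{\lin}$ is defined in the same way using only linear codes.
\end{Definition}

For linear codes, $R_S=\frac{\log q}{n}\dim\sum_{i\in S}\C_i$. Dithers do not change the profile. The linear codes may intersect arbitrarily, as in the ensembles of nested linear codes of \cite{MD,QLC}.

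An ensemble of NQLC's \cite{QLC} is specified by $k_j\times n$ matrices $G_j$, dithers $\mathbf{b}_i$, and independent $\F_q$-valued variables $U_{i,j}$, for $i\in[1,l]$ and $j\in[1,m]$. Its $i$th code consists of the words $\sum_j\mathbf{u}_jG_j+\mathbf{b}_i$ in which each $\mathbf{u}_j$ is typical for $U_{i,j}$. The analysis in \cite{QLC} takes the matrices uniformly at random and evaluates sums by the following expression, which we cap at the largest possible rate.

\begin{Definition}
The \emph{single-letter profile} with parameters $(k_j/n,U_{i,j})$ is the set function $\min\{r_S,\log q\}$, where
\begin{equation}
r_S\triangleq\sum_{j\in[1,m]}\frac{k_j}{n}H\Big(\sum_{i\in S}U_{i,j}\Big).
\label{eq:qlc}
\end{equation}
\end{Definition}

\begin{Remark}
In \cite{QLC} this expression is presented as the rate of the sum codebook. It counts the typical sums, and the full sumset can be exponentially larger. For instance, two binary words of relative weight $p<1/4$ typically have a sum of weight $2p(1-p)$, but their sum can have weight $2p$. This is why we measure sums by entropy; see also \cite{ZG}.
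\end{Remark}

\section{Fundamental Limits on the Addition of Codebooks}
\label{sec:lim}
We first prove the new inequality. We then use it to find $\R_4$, and finally we locate the binary single-letter profiles.

\subsection{Ingleton's Inequality for Sums}
In this subsection $U=(U_1,U_2,U_3,U_4)$ is a discrete random vector of finite entropy with entries in an abelian group. The entries may be dependent. Let $P$ be the law of $U$, and put
\begin{equation*}
Z_S\triangleq\sum_{i\in S}U_i,\qquad f_S\triangleq H(Z_S),\qquad \tau\triangleq\sum_{i=1}^4H(U_i)-H(U).
\end{equation*}
Thus $\tau=0$ exactly when the entries are independent. Define
\begin{equation*}
\pi_S(u)\triangleq\big(u_1+u_2+u_3+u_4,\ (u_j)_{j\notin S}\big),\qquad
a_S\triangleq H(U|\pi_S(U)),\qquad b_S\triangleq\sum_{i\in S}f_i-f_S.
\end{equation*}
The quantity $a_S$ measures the freedom to change the entries in $S$ while keeping the total fixed. For $\tau=0$, the last two claims of the next lemma are the known monotonicity and submodularity \cite{KV,Mad}.

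\begin{Lemma}
\label{lem:basic}
For all $S,T\subseteq[1,4]$:
\begin{enumerate}
\item $b_S-\tau\leq a_S\leq H(U_S|Z_S)\leq b_S$;
\item $f_S\leq f_T+\tau$ if $S\subseteq T$;
\item $f_{S\cup T}+f_{S\cap T}\leq f_S+f_T+2\tau$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
The variables $\pi_S(U)$ and $(Z_S,U_{S^c})$ determine each other. Hence
\begin{equation*}
a_S=H(U)-H(Z_S,U_{S^c})\geq H(U)-f_S-\sum_{j\notin S}f_j=b_S-\tau,
\end{equation*}
and $a_S\leq H(U_S|Z_S)=H(U_S)-f_S\leq b_S$. This proves 1). For $S\subseteq T$,
\begin{equation*}
f_T\geq H(Z_T|U_{S^c})=H(Z_S|U_{S^c})\geq f_S-I(U_S;U_{S^c})\geq f_S-\tau,
\end{equation*}
which is 2). Lastly, $a_S=H(U|Z_{1234})-H(U_{S^c}|Z_{1234})$. Submodularity of joint entropy therefore gives $a_S+a_T\leq a_{S\cup T}+a_{S\cap T}$. By 1), $b_S+b_T\leq b_{S\cup T}+b_{S\cap T}+2\tau$, which is 3).
\end{IEEEproof}

\begin{thm}
\label{thm:ing}
For every such $U$ we have $J(f)\geq-6\tau$. In particular, if $U_1,\dots,U_4$ are independent, then
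\begin{align}
&H(U_1)+H(U_2)+H(U_3+U_4)+H(U_1+U_2+U_3)+H(U_1+U_2+U_4)\nonumber\\
&\quad\leq H(U_1+U_2)+H(U_1+U_3)+H(U_1+U_4)+H(U_2+U_3)+H(U_2+U_4).
\label{eq:ing}
\end{align}
\end{thm}

The proof builds seven copies of $U$ with a common total and evaluates their joint entropy in two orders. Conditionally independent copies are a standard tool \cite{ZY98,Tao,LN}. Step 1 uses the four-cycle coupling familiar from entropy proofs of cases of Sidorenko's conjecture \cite{Sze}. The configuration of copies is the new ingredient.

\begin{IEEEproof}
Let $W$ have law $P$. To \emph{resample $W$ on $S$} means to draw $W'$ from $P$ conditioned on $\pi_S(W')=\pi_S(W)$, independently of all earlier variables given $\pi_S(W)$. Then $W'$ has law $P$, has the same total as $W$, and agrees with $W$ outside $S$. Its entropy given all earlier variables is $a_S$.

\emph{Step 1: two changes on disjoint pairs.}
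Resample $U$ on $\{1,3\}$ to get $B=(B_1,U_2,B_3,U_4)$. Let
\begin{equation*}
K=(U_1,U_3,B_1,B_3,U_2+U_4).
\end{equation*}
Draw $(C_2,C_4)$ from the conditional law of $(U_2,U_4)$ given $K$, independently of $(U,B)$ given $K$. Put
\begin{equation*}
C=(U_1,C_2,U_3,C_4),\qquad D=(B_1,C_2,B_3,C_4).
\end{equation*}
Since $(K,C_2,C_4)$ has the law of $(K,U_2,U_4)$, the pair $(C,D)$ has the law of $(U,B)$. In particular, $C$ and $D$ both have law $P$. Moreover,
\begin{equation}
B_1+B_3=U_1+U_3,\qquad C_2+C_4=U_2+U_4.
\label{eq:pairs}
\end{equation}
By construction,
\begin{equation*}
H(C|U,B)=H(U_2,U_4|K)=a_{24}-I(U_2,U_4;B_1,B_3|U_1,U_3,U_2+U_4).
\end{equation*}
By (\ref{eq:pairs}), the conditioning variables in this mutual information determine $B_1+B_3$. So by Lemma \ref{lem:basic} it is at most
\begin{equation*}
H(B_1,B_3|B_1+B_3)-H(B_1,B_3|U)\leq b_{13}-a_{13}\leq\tau.
\end{equation*}
Therefore $H(C|U,B)\geq a_{24}-\tau$.

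\emph{Step 2: three more changes.}
Resample $U$ on $\{1,2\}$ to get $A$. Resample $B$ on $\{2,3\}$ to get $B'$. Resample $C$ on $\{1,4\}$ to get $C'$. The seven vectors in $\Omega=(U,B,C,D,A,B',C')$ all have law $P$ and the same total. Since $D$ is a function of $(B,C)$, the chain rule in the order of construction gives
\begin{equation}
H(\Omega)\geq H(U)+a_{13}+(a_{24}-\tau)+a_{12}+a_{23}+a_{14}.
\label{eq:low}
\end{equation}

\emph{Step 3: a second order.}
We now reveal $A,B',C',D$ in turn. First, $H(A)=H(U)$. Using the common total, we have the following bounds.
\begin{itemize}
\item Since $B'_4=U_4=A_4$, we have $\pi_{123}(B')=\pi_{123}(A)$. Thus $H(B'|A)\leq a_{123}$.
\item Since $C'_3=U_3=A_3$, we have $\pi_{124}(C')=\pi_{124}(A)$. Thus $H(C'|A)\leq a_{124}$.
\item Since $D_1=B_1=B'_1$ and $D_2=C_2=C'_2$, the vectors $B',C'$ determine $\pi_{34}(D)$. Thus $H(D|B',C')\leq a_{34}$.
\end{itemize}
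These four vectors determine $\Omega$. Indeed, (\ref{eq:pairs}) gives
\begin{equation*}
U=(D_1+D_3-A_3,\ D_2+D_4-A_4,\ A_3,\ A_4),
\end{equation*}
and every entry of $B$ or $C$ is an entry of $U$ or $D$. Hence
\begin{equation}
H(\Omega)\leq H(U)+a_{123}+a_{124}+a_{34}.
\label{eq:up}
\end{equation}
Comparing (\ref{eq:low}) with (\ref{eq:up}), and using $b_S-\tau\leq a_S\leq b_S$, we obtain
\begin{equation*}
b_{34}+b_{123}+b_{124}-b_{12}-b_{13}-b_{14}-b_{23}-b_{24}\geq-6\tau.
\end{equation*}
By the definition of $b_S$, the left side equals $J(f)$.
\end{IEEEproof}

\begin{Remark}
\label{rem:new}
Taking $U_4=0$ in (\ref{eq:ing}) recovers submodularity. To see that (\ref{eq:ing}) is stronger, consider the V\'amos-type function $v$ which equals $2$ on singletons, $3$ on all pairs except $\{3,4\}$, and $4$ on the remaining nonempty sets. It is monotone and submodular, and $J(v)=-1$. Assign to each signed sum of independent copies of the $U_i$ the value $v_S$, where $S$ is the set of indices that occur in it. This assignment satisfies every instance of monotonicity, submodularity and the triangle inequality $H(X-Z)+H(Y)\leq H(X-Y)+H(Y-Z)$. So no combination of these instances implies (\ref{eq:ing}).
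\end{Remark}

\subsection{The Region for Four Codebooks}
We use the following known description of the Ingleton cone.

\begin{Lemma}[\cite{MS,HRSV}]
\label{lem:rays}
Consider the cone of monotone submodular functions on $[1,4]$ which vanish on $\emptyset$ and satisfy the six Ingleton inequalities. It is generated by $35$ functions of the form $S\mapsto\dim\sum_{i\in S}L_i$. Over any field $F$ with at least three elements, the subspaces $L_1,\dots,L_4$ can be taken as follows, in any order:
\begin{enumerate}
\item in $F$: each subspace is $0$ or $F$, and not all are $0$;
\item in $F^2$: three distinct lines, together with $0$, one of these lines, a fourth line, or $F^2$;
\item in $F^3$: the three coordinate axes, together with the line through $(1,1,1)$ or the plane $x+y+z=0$.
\end{enumerate}
\end{Lemma}

\begin{thm}
\label{thm:four}
For every prime $q$, both $\R_4$ and $\R_4^{\lin}$ equal the set of monotone submodular functions $R$ on $[1,4]$ which satisfy $R_\emptyset=0$, $R_{1234}\leq\log q$, and the six Ingleton inequalities. Consequently, $\R_l=\R_l^{\lin}$ for all $l\leq4$.
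\end{thm}
\begin{IEEEproof}
Apply Lemma \ref{lem:basic} and Theorem \ref{thm:ing} in $\F_q^n$ to the independent codewords, taken in every order. This shows that every profile is monotone, submodular, and satisfies the Ingleton inequalities. The other two conditions are immediate. All the conditions are closed, so they hold on $\R_4$.

Conversely, let $R$ satisfy the conditions. Apply Lemma \ref{lem:rays} with $F=\F_{q^2}$, and regard each configuration as one over $\F_q$, which doubles all dimensions. Let $d^{(t)}$ be the resulting dimension function of the $t$th configuration. Then
\begin{equation*}
R=(\log q)\sum_{t=1}^{35}\lambda_td^{(t)}
\end{equation*}
for some $\lambda_t\geq0$. The $t$th configuration lies in a space of dimension $d^{(t)}_{1234}$, and $\sum_t\lambda_td^{(t)}_{1234}\leq1$. We can therefore place $\lfloor n\lambda_t\rfloor$ copies of each configuration on disjoint sets of coordinates of $\F_q^n$. Let $\C_i$ be the direct sum of the $i$th subspaces of all these copies. The profile of these linear codes is $R+O(1/n)$, so $R\in\R_4^{\lin}\subseteq\R_4$.

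For $l<4$, append zero codes, apply the case $l=4$, and discard the extra codes.
\end{IEEEproof}

\begin{Remark}
\label{rem:scope}
The sufficiency of linear codes is specific to individual sums with unit coefficients. Over $\F_3$, linear codes satisfy $H(\mathbf{c}_1+\mathbf{c}_2)=H(\mathbf{c}_1+2\mathbf{c}_2)$, and the example in \cite{QLC} is built on the failure of this identity for QLC's. For joint entropies, three binary linear codes satisfy
\begin{equation*}
H(\mathbf{c}_1+\mathbf{c}_2,\mathbf{c}_1+\mathbf{c}_3)+H(\mathbf{c}_1+\mathbf{c}_2+\mathbf{c}_3)\leq\sum_{i<j}H(\mathbf{c}_i+\mathbf{c}_j).
\end{equation*}
Indeed, the first term is $\sum_i\dim\C_i-\dim\bigcap_i\C_i$, and the inequality then follows from $(\C_1\cap\C_3)+(\C_2\cap\C_3)\subseteq(\C_1+\C_2)\cap\C_3$. Three independent Bernoulli$(1/4)$ variables violate it, since $2h_b(7/16)+\frac{9}{16}\log3>2.868$ and $3h_b(3/8)<2.864$.
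\end{Remark}

\subsection{Binary Single-Letter Profiles}
Over the binary field, the expression (\ref{eq:qlc}) gives nothing beyond linear codes, however many codebooks are used.

\begin{thm}
\label{thm:bin}
For $q=2$ and every $l$, every single-letter profile belongs to $\R_l^{\lin}$.
\end{thm}
\begin{IEEEproof}
A binary variable $Z$ with bias $\theta=\mathbb{E}(-1)^Z$ has the standard expansion
\begin{equation*}
H(Z)=\sum_{t\geq1}\gamma_t(1-\theta^{2t}),\qquad \gamma_t=\frac{1}{2t(2t-1)\ln2},\qquad\sum_{t\geq 1}\gamma_t=1.
\end{equation*}
Let $\theta_{i,j}$ be the bias of $U_{i,j}$. Biases multiply under independent addition, so
\begin{equation*}
r_S=\sum_{j}\frac{k_j}{n}\sum_{t\geq1}\gamma_t\Big(1-\prod_{i\in S}\theta_{i,j}^{2t}\Big).
\end{equation*}
Form a random subset of $[1,l]$ by including each $i$ independently with probability $1-\theta_{i,j}^{2t}$. The term in parentheses is the probability that this subset meets $S$. Hence there are finite weights $w_T\geq0$, $T\subseteq[1,l]$, such that
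\begin{equation*}
r_S=\sum_{T:\,T\cap S\neq\emptyset}w_T\qquad\text{for all }S.
\end{equation*}
For a large length $N$ and each $T$, draw $\lfloor Nw_T\rfloor$ independent uniform vectors in $\F_2^N$ and label them $T$. Let $\C_i$ be the span of the vectors whose labels contain $i$. Then $\sum_{i\in S}\C_i$ is spanned by $K_S=Nr_S-O(1)$ independent uniform vectors. Put $M=\min\{K_S,N-\lceil\sqrt N\rceil\}$. The first $M$ of these vectors are linearly independent with probability at least $1-2^{M-N}\geq1-2^{-\sqrt N}$. By a union bound over $S$, some choice of the vectors has profile $\min\{r_S,1\}+o(1)$.
\end{IEEEproof}

\section{Gains with Five Codebooks}
\label{sec:five}
We first give an example of length four, and then extend its construction to describe a projection of $\R_l$. Let $\mathbf{e}_1,\dots,\mathbf{e}_4$ be the standard basis of $\F_q^4$, and take
\begin{equation}
\C_i=\F_q\,\mathbf{e}_i\quad(i\in[1,4]),\qquad \C_5=\{0000,\ 0101,\ 1001,\ 1111\}.
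\label{eq:ex}
\end{equation}
A uniform word of $\C_5$ consists of two independent bits, their minimum and their maximum. This distribution is a classical counterexample to Ingleton's inequality for joint entropies; see \cite{MC}.

\begin{Lemma}
\label{lem:ex}
For a set function $R$ on $[1,5]$, let $R'_S=R_{S\cup\{5\}}$ for $S\subseteq[1,4]$. Every $R\in\R_5^{\lin}$ satisfies $J(R')\geq0$. For every prime $q$, the profile of (\ref{eq:ex}) has $J(R')=\frac18\log\frac{27}{32}<0$.
\end{Lemma}
\begin{IEEEproof}
For linear codes, $n(R'_S-R_5)$ is the entropy of $\sum_{i\in S}\mathbf{c}_i$ in the quotient group $\F_q^n/\C_5$. The coefficients of $J$ add up to zero, so (\ref{eq:ing}) gives $J(R')\geq0$. This passes to the closure.

For (\ref{eq:ex}), write $\mathbf{c}_5=(Y_1,\dots,Y_4)$. Adding $\mathbf{c}_i$ makes coordinate $i$ uniform and independent of the others. Hence $4R'_S=|S|\log q+H(Y_{[1,4]\setminus S})$. The terms $|S|\log q$ cancel in $J$, which leaves
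\begin{align*}
4J(R')={}&H(Y_3,Y_4)+H(Y_2,Y_4)+H(Y_2,Y_3)+H(Y_1,Y_4)+H(Y_1,Y_3)\\
&-H(Y_2,Y_3,Y_4)-H(Y_1,Y_3,Y_4)-H(Y_1,Y_2)-H(Y_4)-H(Y_3).
\end{align*}
The first five entropies equal $3/2$, the next three equal $2$, and the last two equal $2-\frac34\log3$. The total is $\frac32\log3-\frac52=\frac12\log\frac{27}{32}$.
\end{IEEEproof}

Let $\Gamma_m$ be the closure of the set of entropy vectors $(H(Y_T))_{T\subseteq[1,m]}$ of $m$ arbitrarily dependent finite random variables. It is a convex cone \cite{ZY97}, and it is not polyhedral for $m\geq4$ \cite{Mat}. Define a linear map $\Lambda$ by
\begin{equation*}
(\Lambda R)_T\triangleq R_{[1,l]\setminus T}-R_{[1,l]}+\sum_{i\in T}R_i,\qquad T\subseteq[1,l-1].
\end{equation*}
This is the polymatroid dual of $R$, restricted to $[1,l-1]$. The action of this duality on entropy vectors is studied in \cite{Kac}.

\begin{thm}
\label{thm:five}
Let $q$ be prime and $l\geq2$. The closed cone generated by $\Lambda(\R_l)$ is $\Gamma_{l-1}$. If $l\geq5$, then $\R_l$ is not a polytope and strictly contains $\R_l^{\lin}$. If in addition $q=2$, then $\R_l$ strictly contains the closure of the set of single-letter profiles.
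\end{thm}
\begin{IEEEproof}
Take any ensemble and let $\mathbf{z}=\sum_{i=1}^l\mathbf{c}_i$. By independence,
\begin{equation*}
H\big((\mathbf{c}_i)_{i\in T},\mathbf{z}\big)=\sum_{i\in T}H(\mathbf{c}_i)+H\Big(\sum_{i\notin T}\mathbf{c}_i\Big),
\qquad\text{so}\qquad
n(\Lambda R)_T=H\big((\mathbf{c}_i)_{i\in T}\,\big|\,\mathbf{z}\big).
\end{equation*}
Thus $n\Lambda R$ is an average of entropy vectors. Since $\Gamma_{l-1}$ is a closed convex cone, it contains $\Lambda(\R_l)$.

For the reverse inclusion, let $Y=(Y_1,\dots,Y_{l-1})$ have rational probabilities. Identify the alphabet of each $Y_i$ with a subset of $\F_q^s$. Take $k$ such that $kP_Y$ is integer-valued, and split $n=(l-1)sk$ coordinates into $l-1$ equal blocks. For $i<l$, let $\C_i$ consist of all words supported on block $i$. Let $\C_l$ consist of the words whose blocks, read as sequences of length $k$ over $\F_q^s$, have joint type $P_Y$.

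Here $\mathbf{z}$ is uniform and independent of $\mathbf{c}_l$. Given $\mathbf{z}$, the word $\mathbf{c}_i$ and the $i$th block of $\mathbf{c}_l$ determine each other. The blocks of $\mathbf{c}_l$ indexed by $T$ are uniform on the type class of $P_{Y_T}$. Hence
\begin{equation*}
n(\Lambda R)_T=kH(Y_T)-O(\log k).
\end{equation*}
So $\frac nk\Lambda R$ tends to the entropy vector of $Y$. These vectors are dense in $\Gamma_{l-1}$, which proves the first claim.

If $\R_l$ were a polytope, then $\Gamma_{l-1}$ would be finitely generated, which is false for $l\geq5$. The strict inclusion of $\R_l^{\lin}$ follows from Lemma \ref{lem:ex} after appending zero codes. The last claim then follows from Theorem \ref{thm:bin}.
\end{IEEEproof}

\section{A Converse for the MD Problem}
\label{sec:md}
In the MD problem the encoder chooses all codewords as functions of the source, so they need not be independent or uniform. The error term in Theorem \ref{thm:ing} handles this when there is no excess rate, which is also the regime of the first two descriptions in the example of \cite{QLC}. As in that example, some decoders must reproduce sums of the other decoders' reconstructions.

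\begin{Definition}
Fix a distribution $P_{XV_1V_2V_3V_4}$, with $X$ finite and each $V_i$ in $\F_q$. Let $X^n$ be i.i.d.\ with law $P_X$. Rates $(\rho_S)$, indexed by the nonempty $S\subseteq[1,4]$, are \emph{achievable} if there is a sequence of encoders $X^n\mapsto(\mathbf{v}_1,\dots,\mathbf{v}_4)\in(\F_q^n)^4$ such that:
\begin{enumerate}
\item the joint type of $(X^n,\mathbf{v}_1,\dots,\mathbf{v}_4)$ tends to $P_{XV_1V_2V_3V_4}$ in probability;
\item for each $S$, the sum $\sum_{i\in S}\mathbf{v}_i$ can be reproduced from a description with $2^{n\rho_S+o(n)}$ values, with an expected fraction of symbol errors tending to zero.
\end{enumerate}
There is \emph{no excess rate} if $\rho_1+\rho_2+\rho_3+\rho_4=I(V_1,V_2,V_3,V_4;X)$.
\end{Definition}

The definition allows any codebooks and any binning. If no decoder needs the sum over a set $S$ with $|S|\geq2$, one takes $\rho_S=\log q$.

\begin{thm}
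\label{thm:md}
If $(\rho_S)$ is achievable with no excess rate, then there is $R\in\R_4^{\lin}$ with $R_i=\rho_i$ for $i\in[1,4]$ and
\begin{equation}
I\Big(\sum_{i\in S}V_i;X\Big)\leq R_S\leq\rho_S\qquad\text{for all nonempty }S.
\label{eq:sand}
\end{equation}
In particular,
\begin{align}
\rho_{12}+\rho_{13}+\rho_{14}+\rho_{23}+\rho_{24}\geq{}&\rho_1+\rho_2+I(V_3+V_4;X)\nonumber\\
&+I(V_1+V_2+V_3;X)+I(V_1+V_2+V_4;X).
\label{eq:md}
\end{align}
\end{thm}
\begin{IEEEproof}
Let $f_S=H(\sum_{i\in S}\mathbf{v}_i)$. Fano's inequality gives $f_S\leq n\rho_S+o(n)$. Let $\phi$ be any function on $\F_q^4$, and let $W^n$ be obtained by applying $\phi$ to $(\mathbf{v}_1,\dots,\mathbf{v}_4)$ coordinatewise. Then
\begin{equation*}
H(W^n)\geq I(W^n;X^n)\geq\sum_{t=1}^nI(W_t;X_t)\geq nI\big(\phi(V_1,\dots,V_4);X\big)-o(n).
\end{equation*}
The second step uses independence of the source symbols. The third uses convexity of mutual information in the channel and convergence of the expected joint type.

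Taking $\phi$ to be a subset sum gives $f_S\geq nI(\sum_{i\in S}V_i;X)-o(n)$. Taking $\phi$ to be the identity gives $H(\mathbf{v}_1,\dots,\mathbf{v}_4)\geq n\sum_i\rho_i-o(n)$. It follows that $f_i=n\rho_i+o(n)$, and that $\tau=o(n)$ for the vector $(\mathbf{v}_1,\dots,\mathbf{v}_4)$.

Let $R$ be a subsequential limit of the bounded sequence $f/n$. It satisfies $R_i=\rho_i$ and (\ref{eq:sand}). By Lemma \ref{lem:basic} and Theorem \ref{thm:ing}, it satisfies the conditions of Theorem \ref{thm:four}, so $R\in\R_4^{\lin}$. Combining $J(R)\geq0$ with (\ref{eq:sand}) gives (\ref{eq:md}).
\end{IEEEproof}

\begin{Remark}
The bound (\ref{eq:md}) can hold with equality. Let $(V_1,\dots,V_4)$ be uniform on $\F_2^4$, let $X=(V_1+V_2+V_3,\ V_1+V_2+V_4)$, and let $\rho_i=1/2$. There is no excess rate, and the right side of (\ref{eq:md}) is $4$. Write $\F_2^4=\mathcal{A}\oplus\mathcal{B}$ with $\mathcal{A}=\langle1100,0011\rangle$ and $\mathcal{B}=\langle1010,0111\rangle$. On each block of length four, decompose the two source components as $\mathbf{a}_1+\mathbf{b}_1$ and $\mathbf{a}_2+\mathbf{b}_2$, and set
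\begin{equation*}
(\mathbf{v}_1,\mathbf{v}_2,\mathbf{v}_3,\mathbf{v}_4)=(\mathbf{a}_2,\ \mathbf{b}_1,\ \mathbf{a}_1+\mathbf{a}_2,\ \mathbf{b}_1+\mathbf{b}_2).
\end{equation*}
These four words are independent and uniform on their subspaces, and the two triple sums equal the source components. Neither subspace has an identically zero coordinate, so the joint type converges to the required law. The rates $\rho_{13}=\rho_{24}=1/2$ and $\rho_{12}=\rho_{14}=\rho_{23}=1$ suffice, and they add up to $4$. We do not claim that Theorem \ref{thm:md} is tight for every source.
\end{Remark}

\section{Conclusion}
\label{sec:conc}
Entropies of subset sums of independent variables were shown to satisfy Ingleton's inequality. This determined the profiles of four codebooks and gave a converse for the MD problem with no excess rate. Linear codes achieve the whole region of profiles exactly when there are at most four codebooks. With five or more, non-linear codes give new profiles, and over the binary field the single-letter NQLC expressions reach none of them. Whether those expressions can leave the linear region over a given odd prime field is not settled here.

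\end{document}
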